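\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}

\def\loynes{\theta^*}
\def\edges{\mathcal{E}}
\def\done{\hfill$\Box$}

\begin{document}
\title{Estimating Loynes' exponent from loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loynes' exponent is the decay rate of the tail of the stationary waiting
time at a single server queue. A theorem of Duffy and Meyn says that, when
the increments form a finite irreducible Markov chain, it has consistent
estimates that satisfy a large deviation principle. We give an elementary
proof. Stop the sample at its last return to the initial state, so that it
is a loop; the large deviation principle then holds because repeating a loop
does not change the estimate. The proof needs no Sanov theorem, contraction
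principle or function space, and it allows increments equal to zero. A
separate argument treats the estimator without stopping.
\end{abstract}

\section{Introduction}

Waiting times at a single server queue obey Lindley's recursion
\cite{Lindley52}, $W(n+1)=[W(n)+X(n+1)]^+$. For stationary, ergodic
increments with negative mean, Loynes \cite{Loynes62} identified the
stationary waiting time, in law, as $W=\sup_{n\geq0}S(n)$, where
$S(n):=X(1)+\cdots+X(n)$. Define the scaled Cumulant Generating Function
(sCGF) and Loynes' exponent by
\begin{align*}
\lambda(\theta):=\lim_{n\to\infty}\frac1n\log E\bigl[e^{\theta S(n)}\bigr],
\qquad
\loynes:=\sup(\theta:\lambda(\theta)\leq0).
\end{align*}
Under the conditions of Glynn and Whitt \cite{Glynn94},
$n^{-1}\log P(W>n)\to-\loynes$. An observer who wants to predict long
delays, but has no model for the increments, must therefore estimate
$\loynes$.

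Duffy and Meyn \cite{Duffy11} made a conjecture about how well this can be
done. Their main result \cite[Theorem 3]{Duffy11} asserts it for finite
irreducible Markov chains that do not take the value zero. This note gives a
simpler proof of that theorem. Apart from basic facts on the Perron
eigenvalue, it uses only Fekete's subadditive lemma and Azuma's inequality.

\section{Estimating Loynes' exponent, an elementary proof}

How fast can the probability of a poor estimate decay with the size of the
sample? The answer proposed in \cite{Duffy11} is the following.

\begin{conjecture}[\cite{Duffy11}]
\label{con:1}
For a broad class of increment processes there are estimates
$\loynes(n)\in[0,\infty]$, computed from the observations alone, that satisfy
the Large Deviation Principle (LDP) with a good rate function $J$: for open
$O$ and closed $F$ in $[0,\infty]$,
\begin{align*}
\liminf_{n\to\infty}\frac1n\log P(\loynes(n)\in O)\geq-\inf_O J,
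\qquad
\limsup_{n\to\infty}\frac1n\log P(\loynes(n)\in F)\leq-\inf_F J.
\end{align*}
They can be chosen to be consistent, meaning that $J$ vanishes at $\loynes$
and nowhere else.
\end{conjecture}

{\bf Estimation schemes and earlier proofs.}
Two cases have been studied. (I) For i.i.d.\ block sums, the estimator of
\cite{Duffield95} was shown to satisfy the LDP by Duffy and Metcalfe
\cite{Duffy05} under boundedness assumptions. Duffy and Williamson
\cite{Duffy15} obtained the LDP for arbitrary i.i.d.\ increments. (II) For
Markov increments, \cite{Duffy11} uses a frequentist form of the estimator in
\cite{Paschalidis01}. The argument there, which is the only one we know of,
starts from the LDP for the empirical law of the transitions. It contracts
this to the empirical transition matrix, then to a space of convex functions,
and finally to $[0,\infty]$ by an extended contraction principle
\cite{Puhalskii95}. The first and last of these maps have discontinuities
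that the argument does not address; see the Example below.

We work in $[0,\infty]$ from the start, using the method of Ruelle
\cite{Ruelle65} and Lanford \cite{Lanford73}. That method was applied to
empirical moment generating functions in \cite{Duffy15}, and its use for
empirical laws of Markov chains, by joining paths together, is reviewed and
extended in \cite{Daures25}. Counting types and decomposing a path at its last
return are also standard. What is added here is the observation that, on
loops, these devices apply directly to the estimate of $\loynes$.

Let $\{Z(n)\}$ be a Markov chain on $\{1,\ldots,M\}$ with irreducible
transition matrix $\Pi=(\pi_{i,j})$ and any initial law, and let
$X(n)=f(Z(n))$. As in \cite{Duffy11}, the states are the values of the
increments, so that $Z(0),\ldots,Z(n)$ are observed. Let $D_\theta$ be
diagonal with entries $e^{\theta f(i)}$. For a non-negative matrix $N$ with
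row sums $N_i$, put $\bar N_{i,j}:=N_{i,j}/N_i$, where $0/0:=0$, and
\begin{align*}
\lambda_N(\theta):=\log\rho(\bar ND_\theta),
\qquad
T(N):=\sup(\theta:\lambda_N(\theta)\leq0)\in[0,\infty],
\end{align*}
where $\rho$ is the spectral radius. Note that $T(cN)=T(N)$ for $c>0$. If $N$
is irreducible, then $\lambda_N$ is the sCGF for the chain with transition
matrix $\bar N$ \cite[Section 3.1.1]{Dembo98}. It is thus convex and zero at
the origin, and it is analytic because the Perron eigenvalue is simple. In
particular $\loynes=T(\Pi)$.

Let $N(n)_{i,j}$ count the transitions from $i$ to $j$ up to time $n$. The
estimate in \cite{Duffy11} is $T(N(n))$. We use the same one, but update it
only when the chain is in its initial state:
\begin{align}
\label{eq:est}
\loynes(n):=T\bigl(N(\tau(n))\bigr),
\qquad
\tau(n):=\max(m\leq n:Z(m)=Z(0)).
\end{align}
Unvisited states play no part, so neither $M$ nor the set of possible
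transitions need be known.

\begin{theorem}[{\cite[Theorem 3]{Duffy11}}]
\label{thm:main}
Conjecture \ref{con:1} holds for every finite irreducible Markov chain. More
precisely, the estimates \eqref{eq:est} satisfy the LDP with a good rate
function whose only zero is $\loynes$.
\end{theorem}

The hypothesis $f(i)\neq0$ of \cite{Duffy11} is not needed. The proof uses two
short propositions. The first is the Ruelle--Lanford criterion, cf.\
\cite[Theorem 4.1.11]{Dembo98}, and applies to any estimates.

\begin{proposition}
\label{prop:rl}
Suppose that $\gamma(U):=\lim_n P(\loynes(n)\in U)^{1/n}$ exists for all $U$
in a family containing a neighborhood base at each point of $[0,\infty]$. Then
the LDP holds with the good rate function
$J(x):=\sup(-\log\gamma(U):x\in U^\circ)$, and $J$ has a zero.
\end{proposition}

Indeed, $J$ is lower semi-continuous by construction, and so is good as
$[0,\infty]$ is compact. For the lower bound, given $x\in O$, use a
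neighborhood $U\subset O$ of $x$. For the upper bound, given $c<\inf_FJ$,
cover $F$ by finitely many $U$ with $-\log\gamma(U)>c$. Taking $F=[0,\infty]$
shows that $\min J=0$. \done

\begin{proposition}
\label{prop:cont}
Let $N\neq0$ be irreducible on a subset of the states and zero elsewhere. On
the set of non-negative matrices with the same zero entries as $N$, the
function $T$ is continuous.
\end{proposition}

To see this, consider the graph of positive entries of $N$. If $f$ has
non-positive sum around every cycle, then its sums along paths are bounded
above, and $T=\infty$ on the whole set. Otherwise a cycle with positive sum
forces $\lambda_N(\theta)\to\infty$ as $\theta\to\infty$. Being analytic,
$\lambda_N$ then vanishes on no interval, so by convexity it is negative on
$(0,T(N))$ and positive on $(T(N),\infty)$. At each fixed $\theta$ these signs
persist under small changes of $N$, which gives continuity. \done

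\medskip
{\bf Proof of Theorem \ref{thm:main}.}
We show that $\gamma(U)$ exists for every open $U$, and that $\gamma(U)<1$ if
$\loynes$ is not in the closure of $U$. By Proposition \ref{prop:rl}, this
suffices. Both properties pass to finite mixtures, so assume that $Z(0)=s$.
Call a possible path from $s$ to $s$ a \emph{loop}, and its matrix of
transition counts its \emph{type}. The type of a loop of positive length is
irreducible on the states visited.

\emph{The last return.} By the Markov property,
\begin{align}
\label{eq:last}
p(n):=P(\loynes(n)\in U)=\sum_{m=0}^n u(m)\,t(n-m),
\end{align}
where $u(m):=P(Z(m)=s,\ T(N(m))\in U)$ and $t(k)$ is the probability of
avoiding $s$ at times $1,\ldots,k$. Let $v(k)$ be the maximum of the latter
probability over all initial states. Then $v$ is submultiplicative and
$v(M)<1$, so $v(k)^{1/k}\to\beta<1$ by Fekete's lemma. Every other state can
be reached from $s$ without returning to $s$, so $c\,v(k)\leq t(k)\leq v(k)$
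for some $c>0$. Hence $t(k)^{1/k}\to\beta$.

If $u$ is identically zero, then $\gamma(U)=0$. Otherwise put
$\alpha:=\limsup_m u(m)^{1/m}$. Equation \eqref{eq:last} gives
$\limsup p(n)^{1/n}\leq\max(\alpha,\beta)$, and any one of its terms with
$u(m)>0$ gives $\liminf p(n)^{1/n}\geq\beta$.

\emph{Repeating a loop.} Fix $m\geq1$ with $u(m)>0$. Loops of length $m$ have
at most $(m+1)^{M^2}$ types, so there is a type $N$ with $T(N)\in U$ and
\begin{align*}
w:=P(Z(m)=s,\ N(m)=N)\geq u(m)(m+1)^{-M^2}.
\end{align*}
Let $k=\lfloor n/m\rfloor$. With probability $w^{k+1}$ the path begins with
$k+1$ loops of type $N$, and then, entry by entry,
\begin{align*}
kN\leq N(\tau(n))\leq(k+1)N.
\end{align*}
On dividing by $k$, Proposition \ref{prop:cont} shows that $\loynes(n)\in U$
for all such paths once $n$ is large. Thus $\liminf p(n)^{1/n}\geq w^{1/m}$.
Taking the upper limit in $m$ gives $\liminf p(n)^{1/n}\geq\alpha$. Therefore
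$\gamma(U)$ exists and equals $\max(\alpha,\beta)$.

\emph{Consistency.} Suppose that $\loynes$ is not in the closure of $U$. There
is a $\delta>0$ such that every loop of length $m\geq1$ whose type has
$T(N)\in U$ satisfies
\begin{align*}
\max_{i,j}|N_{i,j}-N_i\pi_{i,j}|\geq\delta m.
\end{align*}
If not, some sequence of such matrices $N/m$ converges to a matrix $q$ of
total mass one with $q_{i,j}=q_i\pi_{i,j}$. The row and column sums of a type
agree, so $(q_i)$ is the stationary law of $\Pi$, which is positive. Then $q$,
and eventually $N$, have the same zero entries as $\Pi$. Proposition
\ref{prop:cont} gives $T(N)\to T(q)=\loynes$, a contradiction.

Each process $N(m)_{i,j}-N(m)_i\pi_{i,j}$ is a martingale that starts at zero
and has increments bounded by one. By Azuma's inequality \cite{Azuma67}, its
modulus at time $m$ is at least $\delta m$ with probability at most
$2e^{-\delta^2m/2}$. Hence $\alpha\leq e^{-\delta^2/2}$ and $\gamma(U)<1$. This
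completes the proof of Theorem \ref{thm:main}. \done

\medskip
As an aside, joining samples also settles \cite[Theorem 2]{Duffy11}, where the
sums $Y(i)$ over blocks of a fixed length are i.i.d.\ and bounded. With
$g_k(\theta):=\sum_{i\leq k}(e^{\theta Y(i)}-1)$, the estimate from $k$ blocks
is $\sup(\theta:g_k(\theta)\leq0)$. It lies in $[a,b)$ exactly when
$g_k(a)\leq0<g_k(b)$, so the probability $p(k)$ of this event is
supermultiplicative. If $p(m)>0$, then $P(aY(1)\leq0)>0$, and
$P(g_m(a)\leq0,\ g_m(b)>1/j)>0$ for some integer $j\geq1$. Following $j$
samples of the second kind by one block of the first shows that $p(jm+1)>0$.
Thus $p(k)>0$ for all large $k$, and $p(k)^{1/k}$ converges by Fekete's lemma.
For $[a,\infty]$, omit the conditions at $b$. Proposition \ref{prop:rl} now
gives the LDP. Unless $Y(1)=0$ almost surely, when the estimate is exact,
$E[e^{yY(1)}]-1$ has the sign of $y-\loynes$ for $y>0$, and Azuma's inequality
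gives consistency.

\medskip
{\bf Example.}
Two small chains show why it helps to avoid the contraction principle. For the
chain on $\{-1,+1\}$ in \cite{Duffy11}, a transition matrix with off-diagonal
entries $0<a\leq b<1$ has exponent $\log((1-a)/(1-b))$. This has no limit as
$a,b\to1$, although $f$ is non-zero and alternating paths have finite cost.

Next take the cycle $1\to2\to3\to4\to5\to1$ with the extra transition $3\to2$,
let $\pi_{3,2}=\pi_{3,4}=1/2$, and start from the stationary law $\phi$. Each
row of the empirical transition matrix $\bar N(n)$ sums to $0$ or $1$. The row
sums are $(1,1,1,1,0)$ only for the path $1,2,3,2,3,\ldots,2,3,4,5$. This event
has probability $\phi_12^{-k}$ if $n=2k+2\geq4$, and probability zero if $n$ is
odd. It can be described both by a closed set of matrices and by a larger open
set, so $\{\bar N(n)\}$ satisfies no LDP at all.

\medskip
{\bf The estimator without stopping.}
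Stopping introduces the term $\beta$, which can lower the rate function.
Although Theorem \ref{thm:main} does not require it, we now show that the
unstopped estimates of \cite{Duffy11} also satisfy the LDP, in spite of the
Example, and we identify their rate function.

Let $\edges:=\{(i,j):\pi_{i,j}>0\}$. A \emph{flow} is a probability measure on
$\edges$ with equal marginals; it is \emph{positive} if it charges all of
$\edges$. By \cite[Theorem 3.1.13]{Dembo98}, $\{N(n)/n\}$ satisfies the LDP in
the probability measures on $\edges$, with a rate function that is infinite off
the flows and equals
\begin{align*}
H(q):=\sum_{i,j}q_{i,j}\log\frac{q_{i,j}}{q_i\pi_{i,j}}
\end{align*}
on them. There $H$ is continuous and convex, and vanishes only at the
stationary flow $q^*$ of $\Pi$.

\begin{theorem}
\label{thm:plain}
If the stationary mean of $f$ is negative, then $\{T(N(n))\}$ is consistent
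and satisfies the LDP. Its rate function $J$ is the lower semi-continuous
regularization of
\begin{align*}
J_0(x):=\inf(H(\mu):\mu\text{ is a positive flow and }T(\mu)=x).
\end{align*}
\end{theorem}

By Proposition \ref{prop:cont}, $T$ is continuous near each positive flow. This
gives the lower bound, and also consistency, as $H(\mu_k)\to0$ forces
$\mu_k\to q^*$. For the upper bound on $F$, apply the upper bound for
$\{N(n)/n\}$ to the closure of $T^{-1}(F)$. By compactness, it remains to show
that $J(x)\leq H(q)$ whenever probability measures $\nu_k$ on $\edges$ converge
to a flow $q$ and $T(\nu_k)\to x\neq\loynes$.

Fix $y$ strictly between $x$ and $\loynes$. We find positive flows $\mu$ with
$H(\mu)\leq H(q)+o(1)$ such that $y$ lies between $T(\mu)$ and $\loynes$. On
the segment from $\mu$ to $q^*$, $T$ takes the value $y$ and $H$ is at most
$H(\mu)$. So $J_0(y)\leq H(q)$, and we finish by letting $y\to x$.

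We use the following standard facts. By convexity, $T(N)\geq y$ if and only if
$\rho(\bar ND_y)\leq1$. For a matrix $R\geq0$ and a vector $h>0$, $Rh\geq h$
implies $\rho(R)\geq1$, and $Rh\leq h$ implies $\rho(R)\leq1$. The last
inequality is strict if $(Rh)_i<h_i$ at a state accessible from all others.
Passing to a principal submatrix cannot increase $\rho$. Finally, the states
charged by $q$ split into closed irreducible classes of $\bar q$, their rows in
$\bar\nu_k$ converge to those in $\bar q$, and the sCGF of a class has
derivative at zero equal to its stationary mean of $f$.

\emph{The case $x<y<\loynes$.} It is enough to find flows $q'$ arbitrarily
near $q$ with $T(q')<y$, since $\mu=(1-\epsilon)q'+\epsilon q^*$ then has
$T(\mu)<y$ for small $\epsilon$. So assume that $T(q)\geq y$, and let $V$ be
the union of the classes with negative mean. If a cycle in $\edges$ avoids $V$
and has positive sum, mix a little of it into $q$. This creates a class with
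positive mean, so $T(q')=0$.

Suppose there is no such cycle, and fix $z\in(x,y)$. By convexity each class in
$V$ has negative sCGF at $z$, so its Perron vector gives $h>0$ with
$\bar qD_zh<h$ on $V$. For $i\notin V$, let
$h_i:=K\sup\exp(z(f(i_1)+\cdots+f(i_l)))$, the supremum being over paths
$i,i_1,\ldots,i_l$ in $\edges$, $l\geq0$, that avoid $V$. This is finite and,
for large $K$, $e^{zf(j)}h_j\leq h_i$ whenever $(i,j)\in\edges$ and
$i\notin V$. Hence $\bar\nu_kD_zh\leq h$ for large $k$, so $T(\nu_k)\geq z>x$,
a contradiction.

\emph{The case $\loynes<y<x$.} The flow $q$ is a mixture of flows $q^C$ on its
classes $C$, and $H(q)$ is the same mixture of the $H(q^C)$. Choose $C$ with
$H(q^C)\leq H(q)$. As $\rho(\bar\nu_kD_y)\leq1$ for large $k$, the Perron
vector $h$ of $\bar qD_y$ on $C$ satisfies $\bar qD_yh\leq h$ there.

Since $q^*$ has negative mean, $\edges$ contains a simple cycle with negative
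sum. Take a deterministic transition matrix that leads every state along
$\edges$ into this cycle and then around it. Mixing in a little of $\Pi$ gives
a stochastic matrix $G$ with support $\edges$ and $\rho(GD_y)<1$. Extend $h$ by
solving $h=GD_yh$ off $C$; the Neumann series gives a positive solution. As
$\rho(GD_y)<1$, we have $(GD_yh)_i<h_i$ for some $i$, necessarily in $C$.

Let $A$ have the rows of $\bar q$ on $C$ and those of $G$ elsewhere. Then
$AD_yh\leq h$, the state $i$ is accessible from all others, and $q^C$ is the
unique stationary flow of $A$. As in policy improvement \cite{Howard60}, mix a
little of row $i$ of $G$ into row $i$ of $A$. The result $A'$ has
$\rho(A'D_y)<1$, and this persists on mixing in a small enough amount of $\Pi$.
The stationary flows $\mu$ of the matrices so obtained are positive and have
$T(\mu)\geq y$. By uniqueness they tend to $q^C$ as the perturbations vanish,
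so $H(\mu)\to H(q^C)\leq H(q)$. \done

\medskip
{\bf Further questions.}
The proof of Theorem \ref{thm:main} uses nothing about $T$ except Proposition
\ref{prop:cont} and the fact that $T(N)$ depends only on $\bar N$. It therefore
applies to any $[0,\infty]$-valued statistic with these two properties. It does
rely on the finite state space, both to count types and to obtain consistency.
Can loops be used for countable state chains, or for the non-linear scalings
raised in \cite{Duffy11}? What is possible when the increments do not reveal
the state of the chain?

\end{document}
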